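# Which Policy Gradients Can Be Localized to Action Transitions?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Action Transition Policy Gradient (ATPG) algorithm of Grudic and Ungar (2000) aims to reduce variance without a critic by updating its gradient estimate only when the agent changes actions. We determine which gradients have unbiased estimates of this kind. Over all Markov Decision Processes, only trivial ones do. Over doubly stochastic processes, they are exactly those whose state weighting does not depend on the dynamics. The positive result comes from a new estimate, the Reweighted Transition Policy Gradient (*RTPG*), which subtracts the score of the old action from that of the new one. RTPG is exactly unbiased for a reweighted gradient whenever all fixed action sequences produce the same state distributions. For smooth policies and small steps, its variance is independent of the number of steps $H$, even when the rewards are discontinuous. The construction also gives a minimax optimal estimate of the ordinary performance gradient in these environments. From $L$ episodes its squared error is $\Theta((1+H\lambda^2)/L)$, where $\lambda\le1$ bounds the variation of the policy along an episode. For the reweighted gradient the optimal error is $\Theta(1/L)$.

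## 1. Introduction

Policy Gradient (*PG*) algorithms for Reinforcement Learning (*RL*) improve a parameterized policy by following an estimate of the gradient of its expected reward. The simplest estimate, REINFORCE (Williams, 1992), adds one random term per decision. When a task of fixed duration is divided into $H$ short steps, its variance typically grows in proportion to $H$ (Munos, 2006).

Three kinds of remedy have been studied. First, one can differentiate the trajectory. Munos (2006) obtains a consistent estimate in this way for smooth deterministic dynamics, using derivatives of the reward. Second, one can use a value function. For diffusions this gives bounded variance and bias $O(1/H)$ (Jia et al., 2025), and convergence guarantees then depend on the error of the learned critic (Hernandez et al., 2026). Third, one can change the policy so that it repeats its actions (Park et al., 2021).

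Grudic and Ungar (2000) proposed a remedy that needs none of these. Their ATPG algorithm compares sampled returns on either side of a change of action and ignores all other steps. They reported large gains in simulation, and argued that the estimate becomes unbiased as the step length vanishes. Section 6 shows that this conclusion fails when the duration of the task is held fixed.

This leaves a more basic question: which gradients can *any* estimate confined to action transitions recover? This paper answers the question, and shows that such estimates can remove the factor $H$ from the variance.

## 2. The Proposed RTPG Algorithm

Let $\pi_t(s,a)$ be the policy, $\psi_t=\partial\log\pi_t/\partial\theta$ its score, and $\widehat Q_t$ the return observed from time $t$ on. The RTPG estimate from one episode is

$$
\hat g=\psi_0(s_0,a_0)\widehat Q_0+\sum_{t\ge1:\ a_t\ne a_{t-1}}W_t\,\big[\psi_t(s_t,a_t)-\psi_t(s_t,a_{t-1})\big]\,\widehat Q_t, \tag{1}
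$$

where

$$
W_t=\frac{\pi_t(s_t,a_{t-1})}{\pi_0(s_0,a_0)}\prod_{0<k<t:\ a_k\ne a_{k-1}}\frac{\pi_k(s_k,a_{k-1})}{\pi_k(s_k,a_k)}. \tag{2}
$$

Both formulas use only the starting state and the states at which the action changes.

To see why this works, suppose that the start is uniform and every action preserves the uniform distribution. Feedback still concentrates the agent in some regions, and the weight $W_t$ undoes this concentration exactly. After weighting, $s_t$ is uniform, and the old and new actions are *independent draws from the policy at the same state*. Only the new action influences the return. The score of the old action can therefore be subtracted without bias, and it cancels the usual term whenever the two actions agree.

Several ingredients are known. The weight (2) is a backward-kernel importance weight of the kind used by Jarzynski (1997), Neal (2001), and Del Moral et al. (2006). The variance cancellation is a discrete integration by parts, related to average derivative estimation (Härdle & Stoker, 1989). Morimura et al. (2010) use the reversed chain to learn derivatives of the state distribution. Degris et al. (2012) and Laroche and Tachet des Combes (2021) study updates with altered state weightings. To our knowledge, the estimate (1), the characterization of localizable gradients, and the minimax rates below are new.

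## 3. Policy Gradient RL Formulation

An episode has times $t=0,\dots,H-1$, with $H\ge3$. States lie in a standard Borel space $S$, and there are $M\ge2$ actions with transition kernels $P_{t,a}$. The law of the reward $r_t$ depends only on $(t,s_t,a_t)$. Discounting is absorbed into the rewards, and $\sum_t|r_t|\le1$ on every trajectory.

The policy is strictly positive and continuously differentiable in $\theta$, with $|\psi_t|\le B$. We write $\partial$ for $\partial/\partial\theta$, and $\mathcal F_t$ for the history up to and including $s_t$. Let $\widehat Q_t=\sum_{k\ge t}r_k$, let $Q_t(s,a)$ and $V_t(s)$ be its conditional means, and let $d_t$ be the law of $s_t$.

A *weighting* is a sequence $\nu=(\nu_t)$ of finite measures on $S$. It defines the weighted gradient

$$
g_\nu=\sum_t\int\nu_t(ds)\sum_a\partial\pi_t(s,a)\,Q_t(s,a). \tag{3}
$$

The Policy Gradient Theorem (Sutton et al., 2000) states that the performance $\rho=E\widehat Q_0$ has gradient $\partial\rho=g_d$.

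An estimate is **localized** if it has the form

$$
\sum_{t,a}C_{t,a}\,\partial\pi_t(s_t,a),
$$

where $C_{t,a}=0$ whenever $0<t<H-1$ and $a_{t-1}=a_t=a_{t+1}$. The coefficients may otherwise be arbitrary functions of the policy and the entire observed episode. Both ATPG and RTPG are localized.

An environment is **neutral** if there are distributions $m_t$, with $m_0$ the starting distribution, such that

$$
m_tP_{t,a}=m_{t+1}\qquad\text{for all }t,a. \tag{4}
$$

Equivalently, all fixed action sequences give $s_t$ the same law, so that only feedback can influence it. The learner need not know $m_t$.

Examples with a uniform start include doubly stochastic processes, permutation puzzles, and divergence-free flows on a compact space. A constant-speed vehicle that steers left or right and reflects off unknown walls is another. Neutrality places no condition on the rewards.

## 4. Reweighted Transition Policy Gradient

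### 4.1 RTPG Approximation

The factors omitted from (2) all equal one. Hence, with $W_0=1$,

$$
W_{t+1}=W_t\,\frac{\pi_{t+1}(s_{t+1},a_t)}{\pi_t(s_t,a_t)}. \tag{5}
$$

Likewise, the sum in (1) may be extended to all $t\ge1$.

**Theorem 1: RTPG Approximation.** *In a neutral environment, $E\hat g=g_m$ for every policy and every reward. Conversely, suppose that for every policy there is a weighting $\nu$ such that $E\hat g=g_\nu$ for all rewards. Then the environment is neutral.*

**Proof:** We first show that, for $t\ge1$ and bounded $h$,

$$
E\big[W_t\,h(s_t,a_{t-1})\big]=\int m_t(ds)\sum_a\pi_t(s,a)\,h(s,a). \tag{6}
$$

Suppose that the $W_t$-weighted law of $s_t$ is $m_t$, as it is for $t=0$. The denominator in (5) cancels the probability of $a_t$, so

$$
E\big[W_{t+1}h(s_{t+1},a_t)\big]=\sum_a\int(m_tP_{t,a})(ds)\,\pi_{t+1}(s,a)\,h(s,a).
$$

By (4), this is (6) at time $t+1$. Taking $h$ independent of $a$ continues the induction.

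Now condition on $\mathcal F_t$ and apply (6):

$$
E\big[W_t\psi_t(s_t,a_t)\widehat Q_t\big]=\int m_t(ds)\sum_a\partial\pi_t(s,a)\,Q_t(s,a), \tag{7}
$$

$$
E\big[W_t\psi_t(s_t,a_{t-1})\widehat Q_t\big]=\int m_t(ds)\,V_t(s)\sum_a\partial\pi_t(s,a)=0. \tag{8}
$$

Equation (7) also holds for $t=0$. Summing over $t$ gives $E\hat g=g_m$.

For the converse, take the uniform softmax policy with one logit for each pair $(t,a)$, shared by all states. Then $W_t=1$. Fix $t\ge1$, and let the only reward be $r_t=h(s_t)$, where $|h|\le1$. The $(t,a)$ component of $g_\nu$ is zero for every $\nu$. That of $E\hat g$ is

$$
\frac1M\Big(\int h\,d(d_t)-\int h\,d(d_{t-1}P_{t-1,a})\Big).
$$

Since $h$ is arbitrary, (4) holds with $m=d$. □

The same proof gives two extensions. First, multiplying term $t$ of (1) by a chosen bounded function $w_t(s_t)\ge0$ gives mean $g_{wm}$. Second, neutrality can be replaced by knowledge of how the actions change volume. Suppose that the start and the measures $mP_{t,a}$ have known positive densities $p_0$ and $J_{t,a}$ with respect to a distribution $m$. Begin with $W_0=1/p_0(s_0)$, include this factor in the first term of (1), and divide (5) by $J_{t,a_t}(s_{t+1})$. The mean is again $g_m$.

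### 4.2 The Weightings That Can Be Localized

RTPG changes the weighting from $d$ to $m$. We next show that some such change is unavoidable.

**Theorem 2: Localizable Weightings.** *Let $S$ be finite with $|S|\ge3$, let the start be uniform, and fix a softmax policy with one logit for each $(t,s,a)$. Let each $\nu_t$ be a function of the kernels before time $t$. Suppose that a localized estimate has mean $g_\nu$ for all rewards and all kernels in a class. Then, for $0<t<H-1$:*

*(a) If the class consists of all kernels, then $\nu_t=0$.*

*(b) If the class consists of all doubly stochastic kernels, then $\nu_t$ does not depend on the kernels.*

*In case (b), every weighting that does not depend on the kernels is attained by a localized estimate.*

**Proof:** Fix $t$, $s$ and $a$, and choose the kernels from time $t$ on as follows. At time $t$, action $a$ is the identity and every other action is a permutation that moves $s$. All later kernels are identities. This choice does not affect $\nu_t$.

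Compare the zero reward with the reward that pays one exactly when $(s_{t+1},a_{t+1})=(s,a)$. The $(t,s,a)$ components of the two gradients differ by

$$
\nu_t(s)\,\pi_t(s,a)\,(1-\pi_t(s,a))\,\pi_{t+1}(s,a).
$$

Let $Y$ be the corresponding difference of the estimates on a common sequence of states and actions. If $Y\ne0$, then $s_t=s$, because only $\partial\pi_t(s,\cdot)$ has this component. The reward must also have been paid, since otherwise the two observed episodes coincide. These facts force $a_t=a_{t+1}=a$, and localization then forces $a_{t-1}\ne a$.

Conditioning $Y$ on $\mathcal F_t$ and dividing by the positive policy factors gives

$$
\nu_t(s)=E\big[c_a(s_0,a_0,\dots,s_{t-1},a_{t-1})\,\mathbf 1\{s_t=s,\ a_{t-1}\ne a\}\big], \tag{9}
$$

where the function $c_a$ does not depend on the kernels before time $t$.

The right side of (9) does not involve $P_{t-1,a}$. As $a$ was arbitrary, $\nu_t(s)$ depends on none of the kernels at time $t-1$. In case (a) we may choose those kernels to avoid $s$, and (9) gives $\nu_t(s)=0$.

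In case (b) we use backward induction. Suppose that $\nu_t(s)$ does not depend on the kernels at times $k+1,\dots,t-1$, where $k\le t-2$. Let one kernel $P_{k,b}$ be a variable permutation $\sigma$, and fix all other kernels up to time $k$.

For any state $v$, we may take the kernels at times $k+1,\dots,t-1$ to be action-independent permutations that carry $v$ to $s$. Only paths with $s_{k+1}=v$ then contribute to (9). Therefore

$$
\nu_t(s)=F_v(\sigma^{-1}v)
$$

for some function $F_v$.

If $v\ne v'$ and $x\ne x'$, some permutation sends $x$ to $v$ and $x'$ to $v'$. Thus $F_v(x)=F_{v'}(x')$. Any two values of $x$ can be compared with a third state $x'$, so $F_v$ is constant.

Finally, (9) is affine in $P_{k,b}$, and every doubly stochastic matrix is a convex combination of permutation matrices (Birkhoff's theorem). Hence $\nu_t(s)$ does not depend on $P_{k,b}$, which completes the induction.

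The last assertion follows from the first extension of Theorem 1, with $w_t=|S|\,\nu_t$. □

In particular, $\partial\rho$ has no unbiased localized estimate over this class if some $\pi_k$ with $k\le H-3$ depends on the state. Indeed, suppose that $\pi_k(s,a)\ne\pi_k(s',a)$, and start with identity kernels. Changing $P_{k,a}$ to the transposition of $s$ and $s'$ then changes $d_{k+1}(s)$.

### 4.3 Variance of the RTPG Approximation

We measure the change of the policy over one step by

$$
u_t=\frac{\pi_{t+1}(s_{t+1},a_t)}{\pi_t(s_t,a_t)}-1,\qquad
\eta_t=\frac{\partial\pi_t(s_t,a_t)-\partial\pi_{t+1}(s_{t+1},a_t)}{\pi_t(s_t,a_t)},
$$

for $0\le t\le H-2$. For either sequence $x$, put

$$
\|x\|_*=\sum_t\big\|E[x_t\mid\mathcal F_t]\big\|_\infty+2\Big(\sum_t\big\|E[|x_t|^2\mid\mathcal F_t]\big\|_\infty\Big)^{1/2},
$$

and define $\Lambda=\|u\|_*$ and $K=\|\eta\|_*$.

These constants stay bounded as the steps become short. Suppose that $\pi$ is bounded below, and that $\pi$ and $\partial\pi$ have bounded first and second derivatives in $(t/H,s)$. Suppose also that, given the state and action, $s_{t+1}-s_t$ has mean and second moment $O(1/H)$. Taylor's formula gives the same orders for $u_t$ and $\eta_t$, so $\Lambda,K=O(1)$. This covers deterministic motion, diffusion and rare jumps. It requires no continuity of the kernels or rewards.

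**Theorem 3: Horizon-Free Variance.** *With $\omega=\exp(\Lambda+\Lambda^2/8)$,*

$$
(E|\hat g|^2)^{1/2}\le G:=B+\omega\,(B\Lambda+K). \tag{10}
$$

**Proof:** Exchanging sums in (1) gives $\hat g=\sum_tr_tz_t$, where $z_t$ is the sum of the coefficients of $\widehat Q_0,\dots,\widehat Q_t$. Hence $|\hat g|\le\max_t|z_t|$. By (5),

$$
W_k\eta_k=W_k\psi_k(s_k,a_k)-W_{k+1}\psi_{k+1}(s_{k+1},a_k).
$$

It follows that

$$
z_t=W_t\psi_t(s_t,a_t)+\sum_{k<t}W_k\eta_k,\qquad W_t=1+\sum_{k<t}W_ku_k. \tag{11}
$$

Next,

$$
E[W_{t+1}^2\mid\mathcal F_t]=W_t^2\big(1+2E[u_t\mid\mathcal F_t]+E[u_t^2\mid\mathcal F_t]\big),
$$

so $EW_t^2\le\exp(2\Lambda+\Lambda^2/4)=\omega^2$.

For $x=u$ or $x=\eta$, split $\sum_{k<t}W_kx_k$ into its predictable part and a martingale. Apply Minkowski's inequality to the former and Doob's $L^2$ maximal inequality to the latter:

$$
\Big\|\max_t\Big|\sum_{k<t}W_kx_k\Big|\Big\|_2\le\omega\,\|x\|_*. \tag{12}
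$$

Substitution in (11) gives $\|\max_t|z_t|\|_2\le B(1+\omega\Lambda)+\omega K$. □

Equation (11) also gives the pathwise bound $|\hat g|\le e^{\sum_t|u_t|}(B+\sum_t|\eta_t|)$. This covers motion in steps of length $O(1/H)$ interrupted by a bounded number of collisions.

### 4.4 Episodic RTPG Algorithm

We now show that $g_m$ can be used for learning. Let $\phi_j(t,s)\ge0$ be finitely many basis functions that sum to one, and take

$$
\pi_t(s,a;\theta)=\sum_j\phi_j(t,s)\,\theta_{ja}.
$$

Each $\theta_j$ lies in the set $\Delta_p$ of probability vectors with entries at least $p$, where $0<p<1/M$. Derivatives are taken within the planes $\sum_a\theta_{ja}=1$. Let $G$ bound (10) throughout this class. The algorithm is:

**STEP 1:** *Estimate the Weighted Gradient:* Run one episode and compute $\hat g$ from (1).

**STEP 2:** *Update the Policy:* Replace each $\theta_j$ by the Euclidean projection of $\theta_j+\alpha\hat g_j$ onto $\Delta_p$. Return to **STEP 1**.

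Define the scaled relative values and the basis masses by

$$
q^\theta_t(s,a)=H\Big(Q_t(s,a)-\frac1M\sum_bQ_t(s,b)\Big),\qquad
\mu_j=\frac1H\sum_t\int\phi_j(t,s)\,m_t(ds).
$$

Assume that $\mu=\min_j\mu_j>0$. Let $\epsilon(\theta)$ be the largest oscillation of $q^\theta_t(s,a)$, with $a$ fixed, over any one set $\{(t,s):\phi_j(t,s)>0\}$.

**Theorem 4: RTPG Convergence.** *In a neutral environment, run $n$ iterations with $\alpha=\sqrt{2/n}/G$. For every Markov policy $\pi^*$ whose action probabilities are at least $p$, the iterates satisfy*

$$
\rho(\pi^*)-\frac1n\sum_{i=1}^nE\rho(\theta^i)\le\frac G\mu\sqrt{\frac2n}+\frac2n\sum_{i=1}^nE\epsilon(\theta^i). \tag{13}
$$

**Proof:** We use the online gradient argument of Zinkevich (2003), applied locally as in Even-Dar et al. (2009). For $x\in\Delta_p$,

$$
|\theta_j^{i+1}-x|^2\le|\theta_j^i-x|^2-2\alpha\langle x-\theta_j^i,\hat g_j\rangle+\alpha^2|\hat g_j|^2.
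$$

Sum over $i$, apply Theorems 1 and 3, and use $|\theta_j^1-x|^2\le2$:

$$
\frac1n\sum_iE\langle x-\theta_j^i,\,g_{m,j}(\theta^i)\rangle\le G\sqrt{2/n}. \tag{14}
$$

By (3), $g_{m,j}/\mu_j$ is an average of the vectors $q_t^\theta(s,\cdot)$ over $\{\phi_j>0\}$. It is therefore within $\epsilon(\theta)$ of each of them in every coordinate.

Telescoping $V_t$ along an episode of $\pi^*$ gives the performance difference identity (Kakade & Langford, 2002):

$$
\rho(\pi^*)-\rho(\theta)=\frac1H\sum_tE_{\pi^*}\sum_j\phi_j(t,s_t)\big\langle\pi_t^*(s_t,\cdot)-\theta_j,\ q^\theta_t(s_t,\cdot)\big\rangle.
$$

Replacing $q_t^\theta$ by $g_{m,j}/\mu_j$ changes this by at most $2\epsilon(\theta)$. Average over the iterates and apply (14) with $x=\pi_t^*(s,\cdot)$ for each $(t,s)$. □

For a tabular basis, $\epsilon=0$. As an example that is uniform in $H$, take doubly stochastic matrices $P_a=I+A_a/H$ and rewards $r(s,a)/H$, with $A_a$ and $r$ fixed. Let the basis consist of state indicators times hat functions of mesh $\tau$ in $t/H$. Since $V_t$ changes by $O(1/H)$ per step, so does $q_t^\theta$, and $\epsilon=O(\tau)$. The ratio $G/\mu$ stays bounded as $H\to\infty$.

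## 5. Corrected REINFORCE Algorithm

The REINFORCE estimate is $\sum_t\psi_t(s_t,a_t)\widehat Q_t$. By Doob's inequality its $L^2$ norm is at most $2B\sqrt H$. In a neutral environment, (8) supplies a correction with mean zero:

$$
\tilde g=\sum_t\psi_t(s_t,a_t)\widehat Q_t-\sum_{t\ge1}W_t\psi_t(s_t,a_{t-1})\widehat Q_t.
$$

**Theorem 5: Corrected REINFORCE.** *In a neutral environment, $E\tilde g=\partial\rho$ and $\|\tilde g\|_2\le G+2B\omega\Lambda\sqrt H$.*

**Proof:** The mean follows from (8). For the bound, write

$$
\tilde g-\hat g=\sum_tr_t\sum_{k\le t}(1-W_k)\psi_k(s_k,a_k).
$$

The inner sums form a martingale. By (11) and (12), each increment has second moment at most $B^2\omega^2\Lambda^2$. Doob's inequality and Theorem 3 complete the proof. □

## 6. Episodic ATPG Algorithm

We return to the original algorithm. In this section only, $\widehat Q_t$ is discounted from time $t$ by a factor $\gamma\le1$ per step. Equations (8) through (14) of Grudic and Ungar (2000) reduce to

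$$
\hat g_{\rm ATPG}=\sum_{t:\ a_t\ne a_{t+1}}\frac{[\partial\pi(s_t,a_t)-\partial\pi(s_{t+1},a_{t+1})]\,(\widehat Q_t-\widehat Q_{t+1})}{2M\,\pi(s_t,a_t)\,\pi(s_{t+1},a_{t+1})}.
$$

Let $S$ be a torus. Let action $a$ apply the flow $\Phi_a$ of a smooth divergence-free field $f_a$ for time $\delta=1/H$. Fix a smooth stationary policy, a smooth starting density, and a single smooth terminal reward $R(s_{H-1})$. Put $U_t(s)=E[R\mid s_t=s]$, and identify $d_t$ with its density.

**Theorem 6: Mean of ATPG.** *Under these assumptions,*

$$
E\hat g_{\rm ATPG}=\frac{1-\gamma}{2M}\Big[\delta\sum_{t=0}^{H-3}\gamma^{H-2-t}\!\int\sum_a\partial\pi(s,a)\,f_a\cdot\big(d_t\nabla U_t+U_t\nabla d_t\big)\,ds+O(\delta)\Big]. \tag{15}
$$

**Proof:** Differentiate $U_t(s)=\sum_a\pi(s,a)U_{t+1}(\Phi_as)$. Since $\sum_a\nabla\pi(s,a)=0$, we obtain $\|\nabla U_t\|_\infty\le(1+C\delta)\|\nabla U_{t+1}\|_\infty$. Thus the $U_t$ are uniformly Lipschitz.

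We have $\widehat Q_t-\widehat Q_{t+1}=-(1-\gamma)\gamma^{H-2-t}R$. Apart from the factor $(1-\gamma)\gamma^{H-2-t}/(2M)$, the mean of term $t\le H-3$ given $s_t=s$ is therefore

$$
\sum_{a\ne b}[\partial\pi(\Phi_as,b)-\partial\pi(s,a)]\,U_{t+2}(\Phi_b\Phi_as).
$$

Expand $\partial\pi(\Phi_as,b)$ about $s$. The leading bracket is antisymmetric in $(a,b)$, and $|\Phi_b\Phi_as-\Phi_a\Phi_bs|=O(\delta^2)$, so it contributes $O(\delta^2)$. Because $\sum_{b\ne a}\partial\pi(s,b)=-\partial\pi(s,a)$, the remainder is

$$
-\delta\,U_t(s)\sum_af_a\cdot\nabla\partial\pi(s,a)+O(\delta^2).
$$

Integrate against $d_t$, integrate by parts, and sum over $t$. The term $t=H-2$ contributes $O(\delta)$ inside the brackets of (15). □

The term $d_t\nabla U_t$ is the familiar small-step form of the policy gradient. The term $U_t\nabla d_t$ is a bias of the same order, which vanishes when the state density is flat. The RTPG weights produce exactly this flatness.

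The bias can cancel the gradient entirely. On the circle take $f_a=a=\pm1$, the policy $(1+\theta a)/2$ at $\theta=0$, a starting density proportional to $1+\cos s$, reward $R=\sin s$, and $\gamma=1-\delta$. The integrals in (15) are zero, whereas

$$
\partial\rho=\tfrac12\gamma^{H-1}(H-1)\sin\delta\,\cos^{H-2}\delta\ \longrightarrow\ \frac1{2e}.
$$

The original unbiasedness argument misses this for two reasons. It replaces $\widehat Q_t$ by $Q(s_t,a_t)$ after conditioning on $a_{t+1}$. It also discards terms of order $\delta$, which is the order of the differences between action values.

## 7. Minimax Evaluation

We now compare our estimates with all others, including those that fit a model or a critic to the same data. Let $\mathcal C(H,\lambda)$ consist of all finite neutral environments, paired with one-parameter policies, for which $B\le1$, $K\le3$ and $\Lambda\le\lambda$. The number of states is unrestricted. An estimator knows the policy and the starting distribution, and observes $L$ independent episodes of that policy.

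We use the two-point method (Tsybakov, 2009). If two data laws have targets $\pm\Delta$ and total variation distance at most $1/2$, every estimator has mean squared error at least $\Delta^2/4$ under one of them. By Pinsker's inequality, a Kullback–Leibler divergence of at most $1/3$ gives distance below $0.41$. For Bernoulli means $x,x'\in[1/4,3/4]$, the divergence is at most $\frac{16}{3}(x-x')^2$.

In the constructions below the actions are $\pm1$, and the *fair policy* is $(1+\theta a)/2$ at $\theta=0$.

### 7.1 Slowly Varying Policies

**Theorem 7: Minimax Rates.** *For $H\ge3$, $L\ge1$ and $0\le\lambda\le1$, the minimax mean squared errors are as follows, up to universal constant factors.*

| Target | Environments | Error | Attained by averaging |
|---|---|---|---|
| $g_m$ | $\mathcal C(H,\lambda)$ | $1/L$ | RTPG |
| $\partial\rho$ | $\mathcal C(H,\lambda)$ | $(1+H\lambda^2)/L$ | corrected REINFORCE |
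| $\partial\rho$ | the same, without neutrality | $H/L$ | REINFORCE |

**Proof:** The upper bounds follow from Theorems 1, 3 and 5 and the REINFORCE bound in Section 5.

*The term $1/L$.* Use one state and the fair policy. The only reward is Bernoulli with mean $1/2+\sigma a_{H-1}/(8\sqrt L)$, where $\sigma=\pm1$ is unknown. Both targets equal $\sigma/(8\sqrt L)$, and the divergence over $L$ episodes is at most $1/3$.

*The term $H\lambda^2/L$.* Put $\ell=H-2$ and $\kappa=\lambda/3$. Choose an angle $\delta$, equal to a full turn divided by an even integer, with

$$
\frac1{4\sqrt{\ell L}}\le\delta\le\frac1{2\sqrt{\ell L}}.
$$

A state is a pair $(y,\xi)$, where the angle $y$ is a multiple of $\delta$ and the tag $\xi\in\{1,\dots,20L^2\}$ never changes. The start is uniform.

- At time $0$, action $+1$ rotates $y$ by half a turn and action $-1$ does nothing. The policy is $(1-\kappa a\cos y)/2$, independent of $\theta$.
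- From time $1$ on the policy is fair, and action $a$ rotates $y$ by $\sigma a\delta$.
- The only reward is Bernoulli with mean $1/2+(\sin y_{H-1})/4$.

Finally, rename the states at each time $t\ge2$ by an independent uniformly random permutation, drawn once for all episodes. Every realization is a fully observed environment whose actions are permutations, so it is neutral.

Only $u_0$ and $\eta_0$ can be nonzero. Both have conditional mean zero, and their conditional second moments are at most $\kappa^2/(1-\kappa^2)$ and $1/(1-\kappa^2)$. Hence $\Lambda\le\lambda$ and $K\le3$.

The angle $y_1$ has density $1+\kappa\cos y$ relative to the uniform law, so $Ee^{iy_1}=\kappa/2$. Therefore

$$
\rho(\theta)=\frac12+\frac\kappa8\operatorname{Im}(\cos\delta+i\theta\sigma\sin\delta)^\ell,
\qquad
\partial\rho=\frac{\sigma\kappa\ell}{8}\sin\delta\,\cos^{\ell-1}\delta.
$$

Since $\ell\delta^2\le1/4$, we have $|\partial\rho|\ge c\kappa\sqrt{H/L}$ for a universal $c>0$.

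First discard the state names from time $2$ on. The remaining data depend on $\sigma$ only through the reward, whose two conditional means differ by at most $\frac\delta2|a_1+\dots+a_\ell|$. The divergence over $L$ episodes is thus at most $\frac43L\ell\delta^2\le\frac13$.

With probability at least $0.95$, the $L$ tags are distinct. In that case the discarded names at each time form a uniform sample without replacement, independent of everything else. The full data laws, averaged over renamings, are therefore within distance $0.46$. The two-point bound gives error $\Omega(H\lambda^2/L)$ on average, and hence in some environment.

*Without neutrality.* Start $y$ with density $1+\cos y$, use the fair policy throughout, and let both actions do nothing at time $0$. Then $\Lambda=K=0$, and the same calculation applies with $\kappa=1$. □

### 7.2 Rapidly Varying Policies

The factor $\omega$ in Theorem 3 grows quickly with $\Lambda$. No estimate based on the same episodes can avoid this.

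**Theorem 8: Dependence on Policy Variation.** *As $\lambda\to\infty$, uniformly in $H\ge\lambda^2$, the number of episodes needed to estimate $g_m$ over $\mathcal C(H,\lambda)$ with mean squared error below $1/256$ is $\exp(\Theta(\lambda^2))$.*

**Proof:** The upper bound follows from Theorems 1 and 3. For the lower bound, let the state consist of $k=\lfloor\lambda^2/16\rfloor$ uniform bits. At time $t<k$, action $+1$ flips bit $t+1$ and action $-1$ does nothing. The policy flips a one with probability $3/4$ and a zero with probability $1/4$. From time $k$ on, the policy is fair and the state does not move.

For $t<k$, the next action distribution is unaffected by $a_t$. Thus $E[u_t\mid\mathcal F_t]=0$ and $|u_t|\le2$. Later $u_t$ vanish, so $\Lambda\le4\sqrt k\le\lambda$. Among the $\eta_t$, only $\eta_{k-1}$ is nonzero. It has conditional mean zero and second moment $4/3$, so $K\le3$.

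Let $D$ be the set of states in which at least half the bits are ones, so that $m_{H-1}(D)\ge1/2$. Under the policy the final bits are independent with mean $1/4$. Hoeffding's inequality gives $d_{H-1}(D)\le e^{-k/8}$.

Let the only reward be Bernoulli with mean $1/2+\sigma a_{H-1}\mathbf 1_D(s_{H-1})/4$. Then $g_m=\sigma\,m_{H-1}(D)/4$ has magnitude at least $1/8$. The two data laws are within distance $Le^{-k/8}$, so the required accuracy forces $L>e^{k/8}/2$. □

## 8. Discussion and Conclusion

Action transitions can support an exactly unbiased PG estimate, without a critic and with variance independent of the number of steps. The price is that the state weighting must be fixed independently of the unknown dynamics. Theorem 2 shows that localization forces this choice. Theorem 7 shows that the choice also has statistical value: at $\lambda=1$, the performance gradient is harder to estimate than the reweighted gradient by a factor of order $H$, whatever method is used.

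The results have several limits. RTPG requires neutrality, or known volume changes and a spread-out start. The simulations of Grudic and Ungar (2000) use a few fixed starting points and fall outside these conditions, and we report no experiments of our own. For a restricted policy class, $g_m$ need not be an ascent direction, and Theorem 4 accordingly contains an approximation error. Finally, Theorem 2 concerns exact unbiasedness from a single episode, with the policy differentiated only at states adjacent to a transition. It does not cover wider windows or nonlinear combinations of several episodes.

## References

Degris, T., White, M., & Sutton, R. S. (2012). Off-policy actor-critic. *Proceedings of the Twenty-Ninth International Conference on Machine Learning*.

Del Moral, P., Doucet, A., & Jasra, A. (2006). Sequential Monte Carlo samplers. *Journal of the Royal Statistical Society B*, 68, 411–436.

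Even-Dar, E., Kakade, S. M., & Mansour, Y. (2009). Online Markov decision processes. *Mathematics of Operations Research*, 34, 726–736.

Grudic, G. Z., & Ungar, L. H. (2000). Localizing policy gradient estimates to action transitions. *Proceedings of the Seventeenth International Conference on Machine Learning*.

Härdle, W., & Stoker, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. *Journal of the American Statistical Association*, 84, 986–995.

Hernandez, M., Qing, X., Zhou, M., & Zhu, Y. (2026). *Continuous-time policy gradient from discrete data: Convergence analysis and model-free algorithms*. arXiv:2610.28580.

Jarzynski, C. (1997). Nonequilibrium equality for free energy differences. *Physical Review Letters*, 78, 2690–2693.

Jia, Y., Ouyang, D., & Zhang, Y. (2025). *Accuracy of discretely sampled stochastic policies in continuous-time reinforcement learning*. arXiv:2503.09981.

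Kakade, S., & Langford, J. (2002). Approximately optimal approximate reinforcement learning. *Proceedings of the Nineteenth International Conference on Machine Learning*.

Laroche, R., & Tachet des Combes, R. (2021). Dr Jekyll and Mr Hyde: The strange case of off-policy policy updates. *Advances in Neural Information Processing Systems 34*.

Morimura, T., Uchibe, E., Yoshimoto, J., Peters, J., & Doya, K. (2010). Derivatives of logarithmic stationary distributions for policy gradient reinforcement learning. *Neural Computation*, 22, 342–376.

Munos, R. (2006). Policy gradient in continuous time. *Journal of Machine Learning Research*, 7, 771–791.

Neal, R. M. (2001). Annealed importance sampling. *Statistics and Computing*, 11, 125–139.

Park, S., Kim, J., & Kim, G. (2021). Time discretization-invariant safe action repetition for policy gradient methods. *Advances in Neural Information Processing Systems 34*.

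Sutton, R. S., McAllester, D., Singh, S., & Mansour, Y. (2000). Policy gradient methods for reinforcement learning with function approximation. *Advances in Neural Information Processing Systems 12*.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

Williams, R. J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 229–256.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of the Twentieth International Conference on Machine Learning*.
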